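\documentclass{amsart}
\usepackage{amsmath, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\gp}{\operatorname{gp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\LP}{\operatorname{LP}}

\begin{document}

\title[Lower bound using programs of degree two]
{Lower bound for a polynomial on a product of hyperellipsoids using geometric programs of degree two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be a real polynomial in $n$ variables, of degree at most an even integer $d$, whose sparse representation has length $\ell$. Ghasemi and Marshall compute a lower bound $s(f,\g)$ for $f$ on a product of hyperellipsoids from a geometric program with $O(\ell)$ unknowns. We show that this bound, together with a certificate, can be obtained to accuracy $\varepsilon$ from $O(\log^2(2n/\varepsilon))$ programs of the same kind in which the degree is $2$ and the number of terms is nearly linear in $n$. The remaining work is nearly linear in $\ell$. Up to logarithmic factors, the total running time is $\ell+n^{2.38}$, for every degree and every number of hyperellipsoids. We also prove that time $\ell+n^{\vartheta}$ is attainable if and only if linear programs with $r$ nonzero coefficients can be solved to high accuracy in time $r^{\vartheta}$, again up to logarithmic factors. The results extend to hyperellipsoids which share variables.
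\end{abstract}

\maketitle

\section{Introduction}

Given $f,g_1,\dots,g_m\in\R[\x]=\R[x_1,\dots,x_n]$, write $\g:=(g_1,\dots,g_m)$ and consider the problem of bounding $f$ from below on
\[
K_{\g}:=\{\x\in\R^n : g_1(\x)\ge0,\dots,g_m(\x)\ge 0\}.
\]
Lasserre's hierarchy \cite{Las} does this with semidefinite programs whose size grows quickly with the degree. A cheaper bound $f_{\gp}$, valid on $\R^n$ and given by a geometric program, is due to Ghasemi and Marshall \cite{GM12}. Applied to the Lagrangian, it yields the lower bound
\[
s(f,\g):=\sup\Big\{\Big(f-\sum_{j=1}^m\lambda_jg_j\Big)_{\gp} : \lambda_1,\dots,\lambda_m\ge0\Big\}
\]
for $f$ on $K_{\g}$.

The main result of \cite{GM25}, its Theorem 3.1, expresses $s(f,\g)$ by one geometric program when $g_j=1-\sum_{i\in I_j}(x_i/N_i)^d$ and the sets $I_j$ partition $\{1,\dots,n\}$. We call this the \emph{product case}. The case $m=1$ goes back to \cite{GLM}. Other constraints are treated by geometric programming, under sign conditions, in \cite{GM13} and \cite{DIW}, and by relative entropy programming in \cite{CS} and \cite{MCW}.

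The reason for using $s(f,\g)$ is speed, and the speed depends heavily on the number of terms of $f$; see \cite[Tables 1 and 2]{GM25}. Let $\ell$ be $n$ plus the number of pairs $(\alpha,i)$ with $f_\alpha\ne0$ and $\alpha_i>0$. The program of \cite{GM25} has up to $\ell$ unknowns. Writing $\Ot$ for bounds up to logarithmic factors, the standard interior point theory \cite{NN} solves it in $\Ot(\sqrt{\ell})$ Newton steps, each involving all the unknowns. The cutting plane method of \cite{JLSW}, applied to a formulation in $n$ variables, takes time $\Ot(n\ell+n^3)$. More is known for certain problems on one or two balls. See \cite{FG} for polynomial bit complexity for nonnegative forms, \cite{AJSS} for Perron eigenvalues in nearly linear time, and \cite{PS} for $p\to q$ norms of nonnegative matrices, $p\ge q$, in time $\Ot(\ell^{3/2})$.

We prove that the programs to be solved need not grow with the degree or, apart from a logarithm, with the number of terms. Theorem \ref{reduction} computes $s(f,\g)$ to accuracy $\varepsilon$ from
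\[
O\big(\min\{d,\log(2n/\varepsilon)\}\cdot\log(2/\varepsilon)\big)
\]
instances with the same partition, in which the polynomial is quadratic and has $\Ot(n)$ terms. All other work takes time $\Ot(\ell)$, and the output includes a nearly optimal feasible point of the original program. The total time is
\[
\Ot(\ell+n^{2.38}),
\]
whatever the degree and the partition; see Theorem \ref{complexity}.

For a dense quartic, for instance, $\ell$ has order $n^4$. The two general estimates above are at least $n^6$ and $n^5$ respectively. Ours is $\Ot(n^4)$, which is the time needed to read $f$.

Theorem \ref{complexity} also shows that the term $n^{2.38}$ can be lowered precisely when the same improvement is possible for sparse linear programming. Moreover, the partition hypothesis is unnecessary. Everything is proved for $g_j=1-\sum_iB_{ji}x_i^d$, where $B$ is a nonnegative matrix, and then the number of nonzero entries of $B$ replaces $n$ in the running time.

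The improvement concerns the cost and the scope of the computation, and the value of the bound is unchanged. Running times count operations on real numbers, and no implementation is reported. The idea of reaching high accuracy by repeatedly sparsifying a remainder comes from work on regression; see \cite{AKPS} and especially \cite{JLLS}. Iterative refinement there relies on superlinear growth of the remainder. The remainder in the inequality between the arithmetic and geometric means grows only linearly, so we refine the certificate instead of the minimizer. For $m=1$ the resulting iteration resembles the Newton--Noda iteration \cite{LGL}. The other borrowed tools are credited where they are used.

\section{the bound $s(f,\g)$ and its certificates}

Throughout, $d\ge2$ is even and $f=\sum f_\alpha\x^\alpha$ is nonconstant, of degree at most $d$. As in \cite{GM25}, $f_{d,i}$ is the coefficient of $x_i^d$, and $\Delta(f)$ is the set of exponents of those terms of $f$ which are not squares, excluding the constant term and the terms $f_{d,i}x_i^d$. We use multi-index notation, with $0^0=1$.

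\begin{thm}[{\cite[Theorem 3.1]{GM12}}]\label{GM}
Let $\rho(f)\in[0,\infty]$ be the optimal value of
\begin{equation}\label{gp}
\left\{
\begin{array}{ll}
\text{Minimize} & \sum\limits_{\alpha\in\Delta(f),\,|\alpha|<d}(d-|\alpha|)\Big[\big(\frac{f_\alpha}{d}\big)^d\big(\frac{\alpha}{\mathbf z_\alpha}\big)^\alpha\Big]^{1/(d-|\alpha|)}\\[3mm]
\text{s.t.} & \sum\limits_{\alpha\in\Delta(f)}z_{\alpha,i}\le f_{d,i},\quad i=1,\dots,n,\\[3mm]
& \big(\frac{\mathbf z_\alpha}{\alpha}\big)^\alpha=\big(\frac{f_\alpha}{d}\big)^d,\quad \alpha\in\Delta(f),\ |\alpha|=d,
\end{array}\right.
\end{equation}
where $z_{\alpha,i}>0$ if $\alpha_i>0$ and $z_{\alpha,i}=0$ otherwise. Then $f\ge f_{\gp}:=f(0)-\rho(f)$ on $\R^n$.
\end{thm}

From now on
\[
g_j:=1-\sum_{i=1}^nB_{ji}x_i^d,\qquad j=1,\dots,m,
\]
where $B$ is a nonnegative matrix with $r$ nonzero entries and no zero row or column. A substitution $x_i\mapsto N_ix_i$ corresponds to $z_{\alpha,i}\mapsto N_i^dz_{\alpha,i}$ in (\ref{gp}) and does not change $s(f,\g)$. So we assume that \emph{the largest entry of each column of $B$ is $1$}. After this scaling, put $\|f\|:=\sum_{\alpha\ne0}|f_\alpha|$. In the product case, $B$ is the incidence matrix of the partition and $r=n$.

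It is convenient to add a coordinate with index $0$. For $\alpha\in\Delta(f)$ let $c_\alpha:=|f_\alpha|$, and let
\[
a_\alpha=(a_{\alpha0},\dots,a_{\alpha n}):=\tfrac1d(d-|\alpha|,\alpha_1,\dots,\alpha_n),
\]
which is a probability vector. The function
\[
P(u):=\sum_{\alpha\in\Delta(f)}c_\alpha u^{a_\alpha},\qquad u\in[0,\infty)^{n+1},
\]
is concave and homogeneous of degree one. Put $b:=(0,f_{d,1},\dots,f_{d,n})$ and
\[
X:=\Big\{u\ge0 : u_0=1,\ \sum_{i=1}^nB_{ji}u_i\le1\text{ for all }j\Big\},\qquad
V:=\max_{u\in X}\,\big(P(u)-b\cdot u\big).
\]
Then $X\subseteq[0,1]^{n+1}$, the point $u^\circ:=(1,\frac1n,\dots,\frac1n)$ lies in $X$, and $0\le V\le\|f\|$.

For $\lambda=(\lambda_0,\dots,\lambda_m)\ge0$ put $|\lambda|:=\sum_{j=0}^m\lambda_j$, $G(\lambda):=f-\sum_{j=1}^m\lambda_jg_j$, and
\[
\pi_0(\lambda):=\lambda_0,\qquad \pi_i(\lambda):=G(\lambda)_{d,i}=b_i+\sum_{j=1}^m\lambda_jB_{ji}\quad(i=1,\dots,n).
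\]
By the definition of $X$,
\begin{equation}\label{weak}
\pi(\lambda)\cdot u-b\cdot u\le|\lambda|\qquad\text{for all }u\in X.
\end{equation}
Because each column of $B$ contains a $1$, we can \emph{raise} any $\pi_i(\lambda)$ by a given amount, lowering no other coordinate, at the cost of increasing $|\lambda|$ by that amount.

We call $\lambda$ \emph{valid} if $P(u)\le\pi(\lambda)\cdot u$ for all $u\ge0$. A \emph{certificate} is a pair $(p,\lambda)$, with $p\in(0,\infty)^{n+1}$, such that $\nabla P(p)\le\pi(\lambda)$ coordinatewise. Its \emph{value} is $|\lambda|$. Since $\nabla P$ is homogeneous of degree zero, we always normalize $p_0=1$.

The next statement is convex duality in the variables $u_i=x_i^d$. This hidden convexity is well known (see, e.g., \cite{HLQ}), and we prove the form that we need.

\begin{prop}\label{duality} \

(1) If $(p,\lambda)$ is a certificate, then $z_{\alpha,i}:=c_\alpha a_{\alpha i}p^{a_\alpha}/p_i$ is feasible for the program (\ref{gp}) of $G(\lambda)$, with objective value at most $\lambda_0$. Hence $s(f,\g)\ge f(0)-|\lambda|$.

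(2) If $\rho(G(\lambda))\le\lambda_0$, then $\lambda$ is valid. If $\lambda$ is valid, then $|\lambda|\ge V$.

(3) The infimum of the values of the certificates is $V$, and $s(f,\g)=f(0)-V$.
\end{prop}

\begin{proof}
(1) We have $\sum_\alpha z_{\alpha,i}=\partial_iP(p)\le G(\lambda)_{d,i}$. With $w_\alpha:=c_\alpha p^{a_\alpha}$,
\[
\Big(\frac{\mathbf z_\alpha}{\alpha}\Big)^\alpha=\Big(\frac{w_\alpha}{d}\Big)^{|\alpha|}(p^{a_\alpha})^{-d}=\Big(\frac{c_\alpha}{d}\Big)^d\Big(\frac{w_\alpha}{d}\Big)^{|\alpha|-d}.
\]
So the equality constraints hold, and the objective equals $\sum_\alpha a_{\alpha0}w_\alpha=\partial_0P(p)\le\lambda_0$.

(2) The polynomial $\sum_{i\ge1}\pi_i(\lambda)x_i^d-\sum_{\alpha\in\Delta(f)}c_\alpha\x^\alpha$ has the same program (\ref{gp}) as $G(\lambda)$. By Theorem \ref{GM} it is at least $-\lambda_0$ on $\R^n$. Taking $x_i=u_i^{1/d}$ gives $P(u)\le\pi(\lambda)\cdot u$ when $u_0=1$. Homogeneity and continuity extend this to all $u\ge0$. The second assertion follows from (\ref{weak}).

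(3) For $\tau>0$ let
\begin{equation}\label{reg}
P_\tau(u):=P(u)+\tau\sum_{i=1}^n\sqrt{u_0u_i},
\end{equation}
and let $p$ maximize $P_\tau(u)-b\cdot u$ on $X$. If some $p_i$ were $0$, passing to $(1-\theta)p+\theta u^\circ$ would gain $\tau\sqrt{\theta/n}$ in one term and, by concavity, lose $O(\theta)$ in the rest. Hence $p>0$. Let $\lambda_1,\dots,\lambda_m$ be Karush--Kuhn--Tucker multipliers at $p$ and put $\lambda_0:=\partial_0P_\tau(p)$. Then $\pi(\lambda)=\nabla P_\tau(p)\ge\nabla P(p)$, so $(p,\lambda)$ is a certificate. Complementary slackness and Euler's identity give
\[
|\lambda|=\pi(\lambda)\cdot p-b\cdot p=P_\tau(p)-b\cdot p\le V+n\tau.
\]
Together with (1) and (2), this proves the first assertion and the inequality $s(f,\g)\ge f(0)-V$. For the reverse inequality, apply (2) with $\lambda_0:=\rho(G(\lambda))$ whenever this number is finite.
\end{proof}

To \emph{solve the instance $(f,\g)$ to accuracy $\varepsilon$} will mean to find a valid $\lambda$ with $|\lambda|\le V+\varepsilon\|f\|$. In that case
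\[
s(f,\g)-\varepsilon\|f\|\le f(0)-|\lambda|\le s(f,\g).
\]
In the product case, the geometric program of \cite[Theorem 3.1]{GM25} consists of the program (\ref{gp}) of $G(\lambda)$, with the additional unknowns $\mu_j=\lambda_j+\max\{0,f_{d,i}:i\in I_j\}$ and with $\sum_j\mu_j$ added to the objective. By Proposition \ref{duality}, a nearly optimal feasible point of that program solves the instance, $\lambda_0$ being the value of the objective of (\ref{gp}). Conversely, a certificate of nearly optimal value gives such a point, after an arbitrarily small increase of any $\mu_j$ which is zero.

\section{reduction to the case $d=2$}

We count arithmetic operations, comparisons, exponentials and logarithms at unit cost. We assume $0<\varepsilon\le1$, and $\Ot$ hides a fixed power of $\log((\ell+r)/\varepsilon)$. No hidden factor depends on $d$. Algorithms are randomized and succeed with high probability. The symbol $\preceq$ denotes the semidefinite order, and $\|v\|_M:=(v^TMv)^{1/2}$.

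We use two results on graph Laplacians. In both, $E$ is the number of nonzero entries of the input matrix, $\delta$ is the permitted failure probability, and the time is $E\log^{O(1)}(E/\delta)$.

\begin{itemize}
\item[(A)] (Spielman and Teng \cite{ST}.) Given a positive definite, symmetric, diagonally dominant matrix $M$ and a vector $v$, one can compute $y$ with $\|y-M^{-1}v\|_M\le\frac1{10}\|M^{-1}v\|_M$.
\item[(B)] (Durfee, Kyng, Peebles, Rao and Sachdeva \cite{DKPRS}.) Given the Laplacian of a connected weighted graph and a set of $k$ vertices, let $L$ be the Schur complement onto that set. One can compute a Laplacian $\widetilde L$ on these $k$ vertices, with $O(k\log(E/\delta))$ nonzero entries, such that $\frac12L\preceq\widetilde L\preceq L$.
\end{itemize}

These are called $\Ot(1)$ times, so we may take $\delta$ to be a fixed negative power of $(\ell+r)/\varepsilon$ and assume that all calls succeed. Let $\g^{(2)}$ denote the system of quadratic constraints $1-\sum_iB_{ji}x_i^2$, $j=1,\dots,m$.

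\begin{thm}\label{reduction}
There is an algorithm which computes a certificate for $(f,\g)$ of value at most $V+\varepsilon\|f\|$. It solves
\[
O\big(\min\{d,\log(2n/\varepsilon)\}\cdot\log(2/\varepsilon)\big)
\]
instances $(q,\g^{(2)})$ with $d=2$, each to accuracy $(\varepsilon/2n)^{O(1)}$, where $q\in\R[\x]$ has degree at most $2$ and $\Ot(n)$ terms. Apart from this it performs $\Ot(\ell+r)$ operations.
\end{thm}

\begin{proof}
We may assume that $f(0)=0$ and $\|f\|=1$. Set
\[
\tau:=\frac{\varepsilon}{2n},\qquad \eta:=\frac{\tau^2}{1000},\qquad \kappa:=\min\{d,\ 17+7\log(1/\tau)\}.
\]
We replace $P$ by the function $P_\tau$ of (\ref{reg}). This increases $V$ by at most $\varepsilon/2$, and a certificate for $P_\tau$ is a certificate for the original function. For the rest of the proof, $P$ and $V$ refer to the modified function, and the index $\alpha$ also runs over the $n$ new terms. All entries of all $a_\alpha$ are still multiples of $1/d$. We must find a certificate of value at most $V+\varepsilon/2$.

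Start from $p=\one$ and $\lambda=0$, and raise each $\pi_i$ by $\max\{0,\partial_iP(\one)-b_i\}$. The result is a certificate of value at most $P(\one)+\sum_i|b_i|\le\frac32$. We describe a round which turns any certificate $(p,\lambda)$ with $|\lambda|\le\frac32$ into a certificate $(p^+,\lambda^+)$ satisfying
\begin{equation}\label{contraction}
|\lambda^+|-V\le\Big(1-\frac1{2\kappa}\Big)(|\lambda|-V)+5\eta.
\end{equation}

All coordinates of $\pi(\lambda)$ are at most $3$. The new terms therefore give $\frac\tau2p_i^{1/2}\le\partial_0P(p)\le3$ and $\frac\tau2p_i^{-1/2}\le\partial_iP(p)\le3$ for $i\ge1$. Thus
\begin{equation}\label{range}
\tau^2/36\le p_i\le36/\tau^2,\qquad i=0,\dots,n.
\end{equation}

\emph{Step 1: the quadratic instance.} Define
\[
w_\alpha:=c_\alpha p^{a_\alpha},\qquad W:=\sum_\alpha w_\alpha a_\alpha a_\alpha^T,\qquad t:=W\one,\qquad L:=\diag(t)-W.
\]
Then $t_i=p_i\,\partial_iP(p)$. The matrix $W$ is kept in this factored form. Consider the bipartite graph which joins $\alpha$ to $i\in\{0,\dots,n\}$ with weight $w_\alpha a_{\alpha i}$ whenever $a_{\alpha i}>0$. It has $O(\ell)$ edges, and the new terms make it connected. The vertex $\alpha$ has weighted degree $w_\alpha$, so the Schur complement of the Laplacian onto $\{0,\dots,n\}$ is $L$.

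Compute $\widetilde L$ by (B), and put $\widetilde W:=\diag(t)-\widetilde L$. Then
\begin{equation}\label{sandwich}
W\preceq\widetilde W\preceq\diag(t)-\tfrac12L.
\end{equation}
The entries of $\widetilde W$ are nonnegative, because $\widetilde L$ is a Laplacian and $\widetilde W_{ii}\ge W_{ii}\ge0$. Define
\[
\widetilde P(u):=\sum_{i,k=0}^n\widetilde W_{ik}\sqrt{\frac{u_iu_k}{p_ip_k}},\qquad
q(\x):=\sum_{i=1}^nb_ix_i^2-\sum_{i,k=0}^n\widetilde W_{ik}\frac{x_ix_k}{\sqrt{p_ip_k}},
\]
where $x_0:=1$, and let $\widetilde V:=\max_{u\in X}(\widetilde P(u)-b\cdot u)$. The linear and mixed terms of $q$ have nonpositive coefficients, so $s(q,\g^{(2)})=-\widetilde V$ by Proposition \ref{duality}(3). The polynomial $q$ has $\Ot(n)$ terms. Also $\|q\|\le\tau^{-O(1)}$, by (\ref{range}) and $\widetilde W\one=t\le3p$.

Solve $(q,\g^{(2)})$ with absolute error at most $\eta$, and add $\widetilde W_{00}=-q(0)$ to the coordinate of index $0$ of the answer. This gives $\lambda'\ge0$ with
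\begin{equation}\label{oracle}
\widetilde P(u)\le\pi(\lambda')\cdot u\quad\text{for all }u\ge0,\qquad|\lambda'|\le\widetilde V+\eta.
\end{equation}
Here $\pi$ is still formed with the vector $b$ of $f$, the diagonal terms of $\widetilde P$ having been moved to the left side.

\emph{Step 2: the value decreases.} For $u\ge0$ write $\xi_i:=\sqrt{u_i/p_i}$. Then
\[
\nabla P(p)\cdot u=\sum_it_i\xi_i^2,\qquad P(u)=\sum_\alpha w_\alpha\xi^{2a_\alpha},\qquad\widetilde P(u)=\xi^T\widetilde W\xi.
\]
By (\ref{sandwich}), $\widetilde P(u)\le\nabla P(p)\cdot u\le\pi(\lambda)\cdot u$. So $\widetilde V\le|\lambda|\le\frac32$ by (\ref{weak}).

Let $\hat u\in X$ attain $\widetilde V$, and take $u:=(1-\eta)\hat u+\eta u^\circ$. The function $\widetilde P$ is concave and nonnegative, and $b\cdot u^\circ\le1$. Hence
\[
\widetilde P(u)-b\cdot u\ge(1-\eta)\widetilde V-\eta\ge\widetilde V-3\eta.
\]
The coordinates of $u$ lie in $[\eta/n,1]$, and $n\le1/\tau$. By (\ref{range}),
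\[
2+2\log\frac{\max_i\xi_i}{\min_i\xi_i}\le2+\log\frac n\eta+2\log\frac{36}{\tau^2}\le17+7\log\frac1\tau.
\]
Apply Lemma \ref{means} below to each $a_\alpha$, and sum with the weights $w_\alpha$. The result is
\[
\nabla P(p)\cdot u-P(u)\le\kappa\,\xi^TL\xi.
\]
Combining this with (\ref{sandwich}) and (\ref{weak}), we get
\begin{align*}
\widetilde V-3\eta&\le\nabla P(p)\cdot u-b\cdot u-\tfrac12\xi^TL\xi\\
&\le\Big(1-\frac1{2\kappa}\Big)\big(\nabla P(p)\cdot u-b\cdot u\big)+\frac1{2\kappa}\big(P(u)-b\cdot u\big)\\
&\le\Big(1-\frac1{2\kappa}\Big)|\lambda|+\frac{V}{2\kappa}.
\end{align*}
Thus $\lambda'$ satisfies (\ref{contraction}) with $4\eta$ in place of $5\eta$.

\emph{Step 3: the new certificate.} Let $Z$ be the diagonal matrix with entries $p_i\pi_i(\lambda')$. By (\ref{oracle}), $\xi^T(Z-\widetilde W)\xi\ge0$ for all $\xi\ge0$. The off-diagonal entries of $Z-\widetilde W$ are nonpositive, so replacing the entries of a real vector by their absolute values cannot increase this form. Therefore $Z\succeq\widetilde W\succeq W$. Since $|\lambda'|\le2$, we also have $Z\preceq108\tau^{-2}I$.

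Apply Lemma \ref{scaling} below with $\sigma:=\eta\min_ip_i/(n+1)$. In $\Ot(\ell)$ operations it gives $h>0$ with $Wh\le(Z+\sigma I)h$. Put $p_i^+:=p_ih_i$. Since $h^{a_\alpha}\le a_\alpha\cdot h$,
\[
\partial_iP(p^+)=\frac{\sum_\alpha w_\alpha a_{\alpha i}h^{a_\alpha}}{p_ih_i}\le\frac{(Wh)_i}{p_ih_i}\le\pi_i(\lambda')+\frac{\eta}{n+1},\qquad i=0,\dots,n.
\]
Obtain $\lambda^+$ from $\lambda'$ by raising each $\pi_i$ by $\eta/(n+1)$, and rescale $p^+$ so that $p^+_0=1$. Then $(p^+,\lambda^+)$ is a certificate and (\ref{contraction}) holds.

After each round we keep the better of the old and the new certificate, so the value stays at most $\frac32$. After $T:=\lceil2\kappa\log(6/\varepsilon)\rceil$ rounds,
\[
|\lambda|-V\le\tfrac32e^{-T/(2\kappa)}+10\kappa\eta\le\frac\varepsilon4+\frac\varepsilon4.
\]
For the last step, note that $\tau\le\frac12$ gives $\kappa\tau\le12$, so $10\kappa\eta\le\tau/2\le\varepsilon/4$. Each round uses one quadratic instance and $\Ot(\ell+r)$ other operations. It remains to prove the two lemmas.
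\end{proof}

In the first lemma, the left inequality is the one recorded by Aldaz \cite{Ald}, and the constant $d$ is due to Kober \cite{Kob}. The logarithmic constant is what makes the number of rounds bounded independently of the degree.

\begin{lemma}\label{means}
Let $a$ be a probability vector whose entries are multiples of $1/d$. Let $\xi>0$, $R:=\max_i\xi_i/\min_i\xi_i$ and $D:=\sum_ia_i\xi_i^2-(a\cdot\xi)^2$. Then
\[
D\le\sum_ia_i\xi_i^2-\xi^{2a}\le\min\{d,\ 2+2\log R\}\cdot D.
\]
\end{lemma}

\begin{proof}
The left inequality is $\xi^a\le a\cdot\xi$. Kober's inequality states that the arithmetic mean of $v_1,\dots,v_d\ge0$ exceeds their geometric mean by at most $\frac1d\sum_{j<k}(\sqrt{v_j}-\sqrt{v_k})^2$. If each $\xi_i^2$ is listed $da_i$ times, this last quantity equals $dD$.

For the other constant, scale so that $a\cdot\xi=1$. Then $\xi_i\ge1/R$ for all $i$, and $D=\sum_ia_i(\xi_i-1)^2$. For $y\ge1$ we have $y-1-\log y\le\frac12(y-1)^2$. For $1/R\le y<1$,
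\[
y-1-\log y=\sum_{k\ge2}\frac{(1-y)^k}{k}\le(1-y)^2\Big(\frac12+\sum_{k\ge1}\frac{(1-y)^k}{k}\Big)\le(1-y)^2\Big(\frac12+\log R\Big).
\]
Consequently
\[
1-\xi^{2a}\le-2\sum_ia_i\log\xi_i=2\sum_ia_i(\xi_i-1-\log\xi_i)\le(1+2\log R)D.
\]
Now add $\sum_ia_i\xi_i^2-1=D$.
\end{proof}

The second lemma is the $M$-matrix scaling method of Ahmadinejad, Jambulapati, Saberi and Sidford \cite{AJSS}. We include the argument because our matrix is given in factored form.

\begin{lemma}\label{scaling}
Let $W=\sum_\alpha w_\alpha a_\alpha a_\alpha^T$, where $w_\alpha>0$ and the $a_\alpha\in\R^{n+1}$ are probability vectors with $O(\ell)$ nonzero entries in all. Let $Z$ be diagonal with $W\preceq Z\preceq RI$, and let $0<\sigma\le R$. Then a vector $h>0$ with $Wh\le(Z+\sigma I)h$ can be found in $O(\log^2(2nR/\sigma))$ steps. Each step takes $O(\ell)$ operations and one call of (A) with $E=O(\ell)$.
\end{lemma}

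\begin{proof}
For $\theta>0$, the matrix $M_\theta:=Z+\theta I-W$ is positive definite and has nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative, and $M_\theta h>0$ implies $h>0$. The entries of $W$ are at most $R$, so $M_\theta\one>0$ for $\theta=(n+2)R$. We show how to pass from a vector $h$ with $M_\theta h>0$ to a vector $h'$ with $M_{\theta/2}h'>0$. This is repeated until $\theta\le\sigma$, that is, $O(\log(2nR/\sigma))$ times.

Form a symmetric matrix indexed by the coordinates $i$ and the terms $\alpha$. Its diagonal entries are $(Z_{ii}+\theta)h_i^2$ and $w_\alpha(a_\alpha\cdot h)^2$, its $(\alpha,i)$ entry is $-w_\alpha(a_\alpha\cdot h)a_{\alpha i}h_i$, and all other entries are zero. Row $\alpha$ has sum $0$, and row $i$ has sum $h_i(M_\theta h)_i>0$. So the matrix is diagonally dominant. Its Schur complement onto the coordinates is $\diag(h)M_\theta\diag(h)$, so it is positive definite.

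The quadratic form of a Schur complement is the minimum of the full form over the eliminated variables. This minimum is attained by the solution of any system whose right side vanishes on those variables. Hence one call of (A) computes $M_\theta^{-1}v$, for any $v$, with relative error at most $\frac1{10}$ in the norm $\|\cdot\|_{M_\theta}$.

Starting from $h'=0$, repeatedly add to $h'$ such an approximation of $M_\theta^{-1}(\one-M_{\theta/2}h')$. Since $\frac12M_\theta\preceq M_{\theta/2}\preceq M_\theta$, each step multiplies $\|h'-M_{\theta/2}^{-1}\one\|_{M_\theta}$ by at most $\frac12+\frac1{10}$. Both matrices have condition number $O(R/\sigma)$. So after $O(\log(2nR/\sigma))$ steps we have $\|\one-M_{\theta/2}h'\|_\infty\le\frac12$, and then $M_{\theta/2}h'>0$.
\end{proof}

\section{the case $d=2$ and linear programming}

For $0<\delta\le1$, let $\LP(r,\delta)$ be the following problem. The input is a system $Av\le\beta$ in $k$ unknowns. The entries of $A$ and $\beta$ lie in $[-1,1]$, and $A$ has at most $r$ rows, columns and nonzero entries. One must either find $v\in[0,1]^k$ with $Av\le\beta+\delta\one$, or report correctly that no $v\in[0,1]^k$ satisfies $Av\le\beta$.

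The algorithm of Cohen, Lee and Song \cite{CLS} solves a bounded linear program in standard form with $N$ variables, to relative accuracy $\delta$ in the objective and the constraints, in expected time $O(N^{2.38}\log(N/\delta))$. Applied to the minimization of the total violation, it solves $\LP(r,\delta)$ in expected time $O(r^{2.38}\log(2r/\delta))$.

\begin{thm}\label{complexity} \

(1) A certificate for $(f,\g)$ of value at most $V+\varepsilon\|f\|$ can be computed in time $\Ot(\ell+r^{2.38})$. In the product case the time is $\Ot(\ell+n^{2.38})$.

(2) For each fixed $\vartheta\ge1$, the following are equivalent.
\begin{itemize}
\item[(a)] $\LP(r,\delta)$ can be solved in time $r^\vartheta\log^{O(1)}(2r/\delta)$.
\item[(b)] Every instance $(f,\g)$ can be solved to accuracy $\varepsilon$, with a certificate, in time $\Ot(\ell+r^\vartheta)$.
\item[(c)] Every instance in the product case with $d=2$ can be solved to accuracy $\varepsilon$ in time $\Ot(\ell+n^\vartheta)$.
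\end{itemize}
\end{thm}

\begin{proof}
The quadratic instances of Theorem \ref{reduction} have $\Ot(n)$ terms, and $n\le r$. So Lemma \ref{toLP} below shows that (a) implies (b). Statement (c) is a special case of (b), and Lemma \ref{fromLP} shows that (c) implies (a). Part (1) is the case $\vartheta=2.38$.
\end{proof}

The first of the two reductions applies the polyhedral approximation of Ben-Tal and Nemirovski \cite{BN}.

\begin{lemma}\label{toLP}
An instance with $d=2$ can be solved to accuracy $\varepsilon$ with $\Ot(\ell+r)$ operations and $O(\log(2/\varepsilon))$ calls of $\LP(r',\delta)$, where $r'=\Ot(\ell+r)$ and $\delta=(\varepsilon/2\ell)^{O(1)}$.
\end{lemma}

\begin{proof}
Assume $\|f\|=1$. Here $P(u)=\sum_ec_e\sqrt{u_iu_k}$, where $e=\{i,k\}$ runs over certain pairs from $\{0,\dots,n\}$. For $\gamma\in[0,2]$, consider the following system in nonnegative unknowns $\lambda$, $z$:
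\begin{equation}\label{soc}
|\lambda|\le\gamma,\qquad\sum_{e\ni i}z_{e,i}\le\pi_i(\lambda),\qquad\big\|(z_{e,i}-z_{e,k},\,c_e)\big\|_2\le z_{e,i}+z_{e,k}.
\end{equation}
The last condition says $4z_{e,i}z_{e,k}\ge c_e^2$. It implies $c_e\sqrt{u_iu_k}\le z_{e,i}u_i+z_{e,k}u_k$, so $\lambda$ is valid in every solution. If $\gamma>V$, there is a certificate $(p,\lambda)$ of value at most $\gamma$, and $z_{e,i}:=\frac12c_e\sqrt{p_k/p_i}$ gives a solution. In every solution all unknowns are at most $3$.

Put $K:=\lceil\log_2(1/\delta)\rceil$ and $\phi_j:=2^{-j}\arccos 0$. Replace each constraint of the form $\|(y_1,y_2)\|_2\le y_3$ by the following ones, in new unknowns $\xi_j,\zeta_j\in[0,6]$:
\begin{gather*}
\xi_0\ge|y_1|,\qquad\zeta_0\ge|y_2|,\qquad\xi_K\le y_3,\qquad\zeta_K\le6\phi_K,\\
\xi_j=\xi_{j-1}\cos\phi_j+\zeta_{j-1}\sin\phi_j,\qquad
\zeta_j\ge|\zeta_{j-1}\cos\phi_j-\xi_{j-1}\sin\phi_j|\qquad(1\le j\le K).
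\end{gather*}
A solution of (\ref{soc}) extends to a solution of the new system. Indeed, take equality in the constraints containing absolute values. Then $(\xi_j,\zeta_j)$ has length $\|(y_1,y_2)\|_2\le y_3\le6$ and argument in $[0,\phi_j]$. After scaling the unknowns and the rows by absolute constants, the new system is an input for $\LP(r',\delta)$ with $r'=O(r+K\ell)$. A report of infeasibility therefore implies $\gamma\le V$.

Suppose instead that a point is returned which violates each constraint by $O(\delta)$. Along the sequence $(y_1,y_2),(\xi_0,\zeta_0),\dots,(\xi_K,\zeta_K)$, the length drops by at most $O(\delta)$ at each step, and the last length is at most $y_3+O(\delta)$. Hence $\|(y_1,y_2)\|_2\le y_3+O(K\delta)$. Adding a common amount $O(K\delta)$ to all $z_{e,i}$ restores the last constraints of (\ref{soc}). Raising the $\pi_i$ by a total of $O(\ell K\delta)$ then restores the middle ones. For a suitable $\delta=(\varepsilon/2\ell)^{O(1)}$ we obtain a valid $\lambda$ with $|\lambda|\le\gamma+\varepsilon/2$. Since $0\le V\le1$, bisection on $\gamma\in[0,2]$ completes the proof.
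\end{proof}

\begin{lemma}\label{fromLP}
The problem $\LP(r,\delta)$ reduces in $O(r)$ operations to solving a single instance in the product case, with $d=2$ and $\ell=O(r)$, to accuracy $(\delta/2r)^{O(1)}$.
\end{lemma}

\begin{proof}
Write $A=A^+-A^-$, where $A^+$ and $A^-$ are the positive and negative parts. Let $Cy\le\gamma$ denote the following system in $y=(v,\bar v)\in\R^{2k}$:
\[
A^+v+A^-\bar v\le\beta+A^-\one,\qquad v\le\one,\qquad\bar v\le\one,\qquad2v+2\bar v\le2\cdot\one.
\]
The matrix $C$ is nonnegative and has no zero column. We call its last $k$ rows the \emph{pair rows}. Put $\theta:=\delta/(4k)$.

Take a variable $x_j$ for each row $j$ and a variable $x_{jl}$ for each nonzero entry $C_{jl}$. Each $x_j$ is a block by itself, with multiplier $\nu_j$. For each column $l$, the variables $x_{jl}$ form one block, with multiplier $\mu_l$. Let
\[
f:=\sum_j\big((C\one)_j+\theta\gamma_j\big)x_j^2-2\sum_{j,l}\sqrt{C_{jl}}\,x_jx_{jl}.
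\]
Both $\ell$ and $\|f\|$ are $O(r)$. Minimizing over the $x_{jl}$ shows that $\lambda=(\lambda_0,\nu,\mu)\ge0$ is valid if and only if all $\mu_l>0$ and $\sum_lC_{jl}/\mu_l\le(C\one)_j+\theta\gamma_j+\nu_j$ for all $j$. If $y$ is defined by $1/\mu_l=1+\theta y_l$, this condition becomes
\begin{equation}\label{penalty}
\theta\,(Cy-\gamma)_j\le\nu_j\qquad\text{for all }j.
\end{equation}

Suppose that $Av\le\beta$ has a solution $v\in[0,1]^k$. Take $y=(v,\one-v)$, $\nu=0$ and $\lambda_0=0$. Since $(1+\theta y_l)^{-1}\le1-\theta y_l+\theta^2y_l$, we get $V\le2k-\theta k+\theta^2k$.

Now solve the instance with absolute error at most $\theta^2k$, and let $\lambda$ be the answer. If $|\lambda|>2k-\theta k+2\theta^2k$, we may report infeasibility. Otherwise define $y=(v,\bar v)$ from $\mu$ as above, and put $e:=\one-v-\bar v$. From $\mu_l\ge1-\theta y_l$ we obtain
\[
\theta\sum_{i=1}^ke_i+\sum_j\nu_j\le2\theta^2k.
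\]
If $j$ is the $i$-th pair row, then (\ref{penalty}) gives $\nu_j\ge\max\{0,-2\theta e_i\}$, so $\theta e_i+\nu_j\ge\theta|e_i|$. Using (\ref{penalty}) for the remaining rows,
\[
\sum_{i=1}^k|e_i|+\sum_{j\text{ not a pair row}}\max\{0,(Cy-\gamma)_j\}\le2\theta k=\frac\delta2.
\]
Since $Av-\beta=(A^+v+A^-\bar v-\beta-A^-\one)+A^-e$, it follows that $Av\le\beta+\frac\delta2\one$. Since $-v=(\bar v-\one)+e$, it also follows that $v$ has $1$-norm distance at most $\delta/2$ from $[0,1]^k$. The nearest point of the cube solves $\LP(r,\delta)$.
\end{proof}

\begin{rem} \

(1) Without sparsification, the algorithm of Theorem \ref{reduction} is deterministic and short. Take $\widetilde W=W$, so that $q$ has $O(n^2)$ terms, and suppose that the quadratic instance is solved with a certificate whose point is $p'$. Then $h_i:=\sqrt{p'_i/p_i}$ satisfies $Wh\le Zh$, and Lemma \ref{scaling} is not needed. The update is $p_i^+=\sqrt{p_ip_i'}$, and the bound on the number of rounds is the same.

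(2) Apply Theorem \ref{reduction}, Lemma \ref{toLP} and Lemma \ref{fromLP} in succession. For an arbitrary nonnegative $B$, this obtains $s(f,\g)$ to accuracy $\varepsilon$ from $\Ot(1)$ geometric programs of the type in \cite[Theorem 3.1]{GM25}, each with $d=2$ and $\Ot(r)$ unknowns. The sign condition in \cite[Theorem 4.2(2)]{GM13} is not required.

(3) For an arbitrary nonnegative $B$ there is also one geometric program giving $s(f,\g)$ exactly, although it may be very large. By linear programming duality, the least value of a certificate with a given point $p$ is $\max_v(\nabla P(p)-b)\cdot v$, where $v$ runs over the vertices of $X$. So, by Proposition \ref{duality}(3), $s(f,\g)=f(0)+2\|f\|-\mu^*$, where $\mu^*$ is the infimum of $\mu$ subject to the posynomial constraints
\[
\nabla P(p)\cdot v+(2\|f\|-b\cdot v)\le\mu,\qquad v\text{ a vertex of }X.
\]
\end{rem}

\end{document}
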